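\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Optimal rates of asymptotic regularity\\ in convex metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We determine how fast approximate fixed points of a nonexpansive mapping can be computed in Takahashi's convex metric spaces. After $n$ evaluations of the mapping, the optimal worst-case residual is of order $(\log n)^2/n$. The upper bound, which improves the known order $1/\sqrt n$, is attained by an explicit iteration that uses only midpoints. The lower bound holds in one uniquely geodesic space, simultaneously for all methods built from the mapping and convex combinations. Thus the axiom (W4) of $W$-hyperbolic spaces, under which the optimal order is $1/n$, is worth exactly a factor $(\log n)^2$. We also show that without (W4) the Tikhonov-Mann iteration still has quadratic rates of asymptotic regularity, that no parameters give it better ones, and that the Halpern iteration fails for all parameters.\\

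\noindent {\em Keywords:} Convex metric spaces; Mann iteration; Tikhonov-Mann iteration; Halpern iteration; Rates of asymptotic regularity; Coalescing random walks.\\

\noindent {\it Mathematics Subject Classification 2020}: 47J25, 47H09, 53C23, 60G50.
\end{abstract}

\section{Introduction}

Let $C$ be a bounded convex subset of a normed space, or of a metric space in which convex combinations make sense, and let $T:C\to C$ be nonexpansive, so that $d(Tx,Ty)\le d(x,y)$ for $x,y\in C$. A basic task of quantitative fixed point theory is to make the residual $d(x,Tx)$ small with few evaluations of $T$.

The classical method is the \emph{Mann iteration} \cite{Man53}
\begin{equation}\label{mann}
x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n .
\end{equation}
Faster methods pull the iterates towards an anchor $u\in C$. Building on work of Bo\c t, Csetnek and Meier \cite{BotCseMei19}, Cheval and Leu\c stean \cite{CheLeu22} studied the \emph{Tikhonov-Mann iteration}
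\begin{equation}\label{TM}
u_n=(1-\beta_n)u+\beta_nx_n,\qquad x_{n+1}=(1-\lambda_n)u_n+\lambda_nTu_n,
\end{equation}
where $\lambda_n,\beta_n\in[0,1]$. When all $\lambda_n$ equal $1$, $(u_n)$ is the \emph{Halpern iteration} \cite{Hal67}. Working in Kohlenbach's $W$-hyperbolic spaces \cite{Koh05}, they obtained quadratic rates, that is, $d(x_n,Tx_n)=O(1/\sqrt n)$. With other parameters, Cheval, Kohlenbach and Leu\c stean \cite{CheKohLeu23} reached linear rates, $d(x_n,Tx_n)=O(1/n)$. This order is optimal already in normed spaces \cite{ConCom23}.

These proofs compare two consecutive steps of the iteration by means of the axiom (W4), a form of nonpositive curvature. The Mann iteration needs less: its asymptotic regularity depends only on the convexity of the distance from a point, which is Takahashi's axiom (W1) \cite{Tak70,GoeKir83}. (The axioms are recalled in Section~\ref{spaces}.) The best rate that we know of in this generality is the following. It is due to Cominetti, Soto and Vaisman in normed spaces. Foglia and Colao carried it over to CAT(0) spaces and pointed out that their argument works under the hypotheses below.

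\begin{theorem}\cite{ComSotVai14,FogCol25}
Let $X$ be a complete uniquely geodesic space satisfying (W1), let $C\subseteq X$ be bounded, closed and convex, and let $T:C\to C$ be nonexpansive. For $\lambda_n\in(0,1)$, the iteration \eqref{mann} satisfies
\[
d(x_n,Tx_n)\le\frac{\diam(C)}{\sqrt{\pi\sum_{i<n}\lambda_i(1-\lambda_i)}}\qquad(n\ge1).
\]
\end{theorem}

Is the acceleration from $1/\sqrt n$ to $1/n$ an effect of nonpositive curvature, or does convexity suffice? We settle this question. Under (W1) alone:
\begin{enumerate}
\item a new iteration, with no anchor, has residual $O((\log n)^2/n)$ after $n$ evaluations of $T$ (Theorem~\ref{main-upper});
\item no method built from $T$ and convex combinations has a better order, even if the space is uniquely geodesic (Theorem~\ref{main-lower});
\item the best order for the Tikhonov-Mann iteration is exactly $1/\sqrt n$, and the residuals of the Halpern iteration need not tend to $0$, whatever its parameters (Theorem~\ref{thm-TM}).
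\end{enumerate}

The proofs reduce the problem to the probability that two independent random walks never meet. For the Mann iteration, this probabilistic point of view comes from \cite{BaiBru96,ComSotVai14}.

Throughout, $\N=\{0,1,\dots\}$, $\N^*=\N\setminus\{0\}$, and $\log$ is the logarithm to base~$2$.

\section{Convex metric spaces}\label{spaces}

Let $(X,d)$ be a metric space equipped with a function $W:X\times X\times[0,1]\to X$. We write $(1-\lambda)x+\lambda y$ for $W(x,y,\lambda)$ and consider the following axioms, in which $x,y,z,w\in X$ and $\lambda,\mu\in[0,1]$ are arbitrary:
\[
\begin{array}{ll}
\text{(W1)} & d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y),\\[1mm]
\text{(W2)} & d(W(x,y,\lambda),W(x,y,\mu))=|\lambda-\mu|\,d(x,y),\\[1mm]
\text{(W3)} & W(x,y,\lambda)=W(y,x,1-\lambda),\\[1mm]
\text{(W4)} & d(W(x,z,\lambda),W(y,w,\lambda))\le(1-\lambda)d(x,y)+\lambda d(z,w).
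\end{array}
\]
The structure $(X,d,W)$ is a \emph{convex metric space} \cite{Tak70} if it satisfies (W1), a \emph{space of hyperbolic type} \cite{GoeKir83} if it satisfies (W1)--(W3), and a \emph{$W$-hyperbolic space} \cite{Koh05} if it satisfies all four axioms. In a uniquely geodesic space, $W$ is given by the geodesics. There (W1) says that every function $d(z,\cdot)$ is convex along geodesics, while (W4) says that $X$ is a Busemann space \cite[Proposition~2.6]{AriLeuLop14}.

Put $[x,y]=\{W(x,y,\lambda)\mid\lambda\in[0,1]\}$. A set is \emph{convex} if it contains $[x,y]$ whenever it contains $x$ and $y$.

We state our upper bounds for bounded convex sets. They also apply to a nonexpansive self-mapping of an unbounded convex set $C$ with a fixed point $p$. Indeed, by (W1), the set $\{x\in C\mid d(x,p)\le M\}$ is convex. It is $T$-invariant and has diameter at most $2M$, and we can choose $M$ so that it contains the starting points.

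To speak about all methods at once, define for $x_0\in C$
\[
R_0(x_0)=\{x_0\},\qquad R_{n+1}(x_0)=\operatorname{conv}\big(R_n(x_0)\cup T(R_n(x_0))\big),
\]
where $\operatorname{conv}$ denotes the smallest convex superset. Any method that starts from $x_0$, creates new points only through $T$ and $W$, and evaluates $T$ at most $n$ times has its output in $R_n(x_0)$. This includes adaptive and randomized methods with unlimited memory. It even includes methods that make $n$ rounds of arbitrarily many parallel evaluations.

\section{The multiscale Mann iteration}

In this section, $(X,d,W)$ is a convex metric space, $C\subseteq X$ is nonempty and convex, $D\in\N^*$ satisfies $D\ge\diam(C)$, and $T:C\to C$ is nonexpansive.

For integers $0\le j\le J$, let
\[
N_{J,j}=6144\,(j+3)^2(J-j+1)^4.
\]
The \emph{cycle of order $J$} consists of the stages $j=J,J-1,\dots,0$, in this order. Stage $j$ performs the steps
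\begin{equation}\label{step}
x\ \longleftarrow\ \tfrac12x+\tfrac12T^{\gcd(t,2^j)}x,\qquad t=0,1,\dots,2^jN_{J,j}-1.
\end{equation}
For example, the exponents in stage $3$ repeat the pattern $8,1,2,1,4,1,2,1$. Let $M_J(x)$ be the result of the cycle of order $J$ started at $x$.

Given $x_0\in C$, put $w_0=x_0$ and $w_{J+1}=M_J(w_J)$. The \emph{multiscale Mann iteration} is the sequence $(y_n)$, where $y_n$ is the last of the points $w_J$ to be completed within $n$ evaluations of $T$. Thus $y_n\in R_n(x_0)$. The iteration depends neither on $D$ nor on a target accuracy.

\begin{lemma}\label{cost}
For $L=2^j$,
\begin{equation}\label{sums}
\sum_{t=1}^L\gcd(t,L)=\frac{L(j+2)}2,\qquad L^2\le\sum_{t=1}^L\gcd(t,L)^2\le\frac32L^2.
\end{equation}
Computing $w_{J+1}$ from $x_0$ takes at most $2^{21+J}(J+3)^3$ evaluations of $T$.
\end{lemma}
\begin{proof}
In one period, the value $2^i$ occurs $L/2^{i+1}$ times for $i<j$, and $L$ occurs once. This gives \eqref{sums}. As $\sum_{k\ge1}k^42^{1-k}=300$, the cycle of order $J$ costs
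\[
\sum_{j=0}^JN_{J,j}\,2^{j-1}(j+2)\le3072\cdot300\cdot2^J(J+3)^3\le2^{20+J}(J+3)^3 .
\]
Now add the costs of the cycles of orders $0,\dots,J$.
\end{proof}

All our upper bounds come from one inequality. A \emph{scheme} is a list $z_0,\dots,z_r$ of points of $C$ in which every $z_i$ is specified either as an initial point (an arbitrary point of $C$), or as $Tz_k$, or as $(1-\lambda)z_k+\lambda z_l$, with $k,l<i$. A \emph{trajectory} of the scheme is a Markov chain on pairs (index, time) in $\{0,\dots,r\}\times\N$. From the state $(i,a)$ it
\begin{itemize}
\item stops, if $z_i$ is an initial point;
\item moves to $(k,a+1)$, if $z_i=Tz_k$;
\item moves to $(k,a)$ with probability $1-\lambda$ and to $(l,a)$ with probability $\lambda$, if $z_i=(1-\lambda)z_k+\lambda z_l$.
\end{itemize}
Let $q(i,a;j,b)$ be the probability that independent trajectories started at $(i,a)$ and $(j,b)$ have no state in common.

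\begin{proposition}\label{meeting}
For every scheme, all indices $i,j$ and all $a,b\in\N$,
\[
d(T^az_i,T^bz_j)\le D\,q(i,a;j,b).
\]
\end{proposition}
\begin{proof}
We use induction on $i+j$. Since $T$ is nonexpansive and $q$ depends on $a,b$ only through $a-b$, we may assume that $\min\{a,b\}=0$. The case $(i,a)=(j,b)$ is trivial. By symmetry, we may therefore assume that $a=0$ and that either $b>0$ or $j<i$. Along a trajectory the index decreases and the time does not, so the second trajectory never visits $(i,0)$.

If $z_i$ is an initial point, it follows that $q(i,0;j,b)=1$, and the claim is clear. If $z_i=Tz_k$, then $q(i,0;j,b)=q(k,1;j,b)$ and the induction hypothesis applies. If $z_i=(1-\lambda)z_k+\lambda z_l$, then
\begin{align*}
d(z_i,T^bz_j)&\le(1-\lambda)d(z_k,T^bz_j)+\lambda d(z_l,T^bz_j)\quad\text{by (W1)}\\
&\le D\big((1-\lambda)q(k,0;j,b)+\lambda q(l,0;j,b)\big)=D\,q(i,0;j,b).\qedhere
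\end{align*}
\end{proof}

\section{Main theorems}

A function $\Phi:\N\to\N$ is a \emph{rate of $T$-asymptotic regularity} for a sequence $(x_n)$ if
\[
\forall k\in\N\ \forall n\ge\Phi(k)\ \left(d(x_n,Tx_n)\le\frac1{k+1}\right).
\]
Our first theorem gives a rate that is linear up to a logarithmic factor.

\begin{theorem}\label{main-upper}
Let $C$ be a nonempty convex subset of a convex metric space, let $D\in\N^*$ satisfy $D\ge\diam(C)$, and let $T:C\to C$ be nonexpansive.
\begin{enumerate}
\item For all $x\in C$ and $J\in\N$,
\[
d\big(M_J(x),TM_J(x)\big)\le\frac{2D}{2^J(J+3)}.
\]
\item The multiscale Mann iteration $(y_n)$ has the rate of $T$-asymptotic regularity
\[
\Phi(k)=2^{24}D(k+1)\big\lceil\log(16D(k+1))\big\rceil^2.
\]
\end{enumerate}
\end{theorem}

The second theorem shows that the logarithmic factor is necessary.

\begin{theorem}\label{main-lower}
There are a uniquely geodesic space of hyperbolic type $(X_*,d,W)$ of diameter $1$, a nonexpansive mapping $T:X_*\to X_*$ with a fixed point, and a point $u\in X_*$ such that
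\[
d(x,Tx)\ge2^{-18}\,\frac{(\log2n)^2}{n}\qquad\text{for all }n\in\N^*\text{ and all }x\in R_n(u).
\]
\end{theorem}

Both theorems are proved in Section~\ref{proofs}. We have not tried to optimize the numerical constants. For a class $\mathcal X$ of convex metric spaces, define
\[
\varepsilon_n(\mathcal X)=\sup\ \inf_{x\in R_n(x_0)}d(x,Tx),
\]
where the supremum is over all convex sets $C$ of diameter at most $1$ in spaces from $\mathcal X$, all nonexpansive $T:C\to C$ and all $x_0\in C$.

\begin{corollary}
Let $\mathcal X$ be the class of convex metric spaces, of spaces of hyperbolic type, or of uniquely geodesic spaces satisfying (W1). For all $n\in\N^*$,
\[
2^{-18}\,\frac{(\log2n)^2}{n}\le\varepsilon_n(\mathcal X)\le2^{25}\,\frac{\lceil\log16n\rceil^2}{n}.
\]
In particular, no sequence with $x_n\in R_n(x_0)$ can be guaranteed a linear rate of $T$-asymptotic regularity in any of these classes.
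\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{main-lower}. Put $v=n/(2^{24}\lceil\log16n\rceil^2)$. If $v<1$, the upper bound is trivial. Otherwise take $D=1$ and $k+1=\lfloor v\rfloor$. Then $\Phi(k)\le n$, so $d(y_n,Ty_n)\le1/\lfloor v\rfloor\le2/v$.
\end{proof}

For normed spaces, Busemann spaces and $W$-hyperbolic spaces, $\varepsilon_n$ is of order $1/n$. The upper bound follows from \cite{CheKohLeu23}, and the lower bound from the right shift on $\ell^1$ \cite{ConCom23}. Dropping (W4) therefore costs a factor of order $(\log n)^2$.

Informally, the two logarithms have different sources. The exponents in \eqref{step} are the jumps of a random walk in which jumps of size $\ell$ have frequency about $1/\ell$ on the dyadic scale, as for a Cauchy walk. Such a walk visits about $K/\log K$ sites in $K$ steps \cite{LeGRos91}, while the total length of its jumps is about $K\log K$. The first quantity corresponds to the reciprocal of the residual and the second to the number of evaluations. Proposition~\ref{range} below shows that no other choice of jumps gives a better trade-off.

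Let us relate these results to earlier work. Goebel and Kirk \cite{GoeKir83} proved the asymptotic regularity of the Mann iteration in spaces of hyperbolic type. Kohlenbach and Leu\c stean \cite{KohLeu03} computed exponential rates in hyperbolic spaces, and Leu\c stean \cite{Leu07} found quadratic rates in CAT(0) spaces. In normed spaces, quadratic rates are due to Baillon and Bruck \cite{BaiBru96} for constant parameters and to Cominetti, Soto and Vaisman \cite{ComSotVai14} in general. Proposition~\ref{meeting} extends the recursive estimates of \cite{BaiBru96,ComSotVai14,FogCol25} from the Mann iteration to arbitrary schemes.

For the Halpern iteration, Kohlenbach and Leu\c stean \cite{KohLeu12} gave quadratic rates in $W$-hyperbolic spaces. Linear rates originate with Sabach and Shtern \cite{SabSht17}. They were sharpened in \cite{Lie21,ConCom23,BraComLee26} and extended to $W$-hyperbolic spaces in \cite{CheKohLeu23,CheLeu23}. All these results are set in spaces satisfying (W4).

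The idea of turning recursive upper bounds into the metric of an extremal example was used in normed spaces by Bravo and Cominetti \cite{BraCom18} and by Bravo, Champion and Cominetti \cite{BraChaCom22}. Their metrics come from optimal transport, whereas ours comes from coalescing walks. Finally, dyadic patterns like the one in \eqref{step} also occur in the step sizes of Altschuler and Parrilo \cite{AltPar23} for gradient descent, where the analysis is of a different nature.

\section{Proofs of the main theorems}\label{proofs}

Each theorem rests on an estimate for a random walk on $\Z$. The first estimate describes one stage of the iteration.

\begin{proposition}\label{stage}
Let $L=2^j$ and $b_j=16\cdot2^j(j+2)$. Let
\[
S_t=\sum_{s=1}^t\gcd(s,L)(\xi_s'-\xi_s),
\]
where all $\xi_s,\xi'_s$ are independent and uniform on $\{0,1\}$. For $m\in\Z\setminus\{0\}$, put $\tau=\inf\{t\mid m+S_t=0\}$ and $Y_t=m+S_{\min\{t,\tau\}}$. Then, for all $N\in\N^*$,
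\begin{equation}\label{stage-ineq}
\E|Y_{NL}|\le|m|+b_j,\qquad\Prob(Y_{NL}\ne0)\le\frac{|m|+b_j}{L\sqrt{N/6}}.
\end{equation}
\end{proposition}
\begin{proof}
Write $p_t(k)=\Prob(S_t=k)$. We use twice the fact that a sum of independent uniform bits with weights $1,2,\dots,2^{i-1}$ is uniform on $\{0,\dots,2^i-1\}$.

First, let $1\le s<2L$ and $i=\lfloor\log s\rfloor\le j$. Any $s$ consecutive integers contain all residues modulo $2^i$, so $\gcd(\cdot,L)$ takes each of the values $1,2,\dots,2^{i-1}$ on them. Hence $\Prob(S_{t+s}=S_t)\le2^{-i}$ for every $t$. Conditioning on $\tau\ge1$ and using the symmetry of $S_t$, we get
\begin{equation}\label{green}
\sum_{t=1}^{2L}p_t(m)\le\Prob(\tau\le2L)\Big(1+\sum_{s=1}^{2L-1}2^{-\lfloor\log s\rfloor}\Big)=(j+2)\,\Prob(\tau\le2L).
\end{equation}

Second, the multiplicity of $2^i$ among $\gcd(1,L),\dots,\gcd(t,L)$ is nonincreasing in $i$, because $\gcd(s,L)=2^{i+1}$ implies $\gcd(s-2^i,L)=2^i$. These weights can thus be split into groups of the form $\{1,2,\dots,2^{i-1}\}$. So $S_t$ is a sum of independent variables, each uniform on an interval of integers. Convolution preserves the class of finite nonnegative log-concave sequences without internal zeros \cite{Hog74}. Thus $p_t$ is log-concave and symmetric, and therefore
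\[
p_t(0)=\max_kp_t(k),\qquad p_t(|m|+k)\,p_t(0)\le p_t(m)\,p_t(k)\quad(k\ge0).
\]

Let $L<t\le2L$. By \eqref{sums}, $\E S_t^2\le\frac32L^2$. Hence $\E|S_t|\le\frac54L$. Chebyshev's inequality gives $\Prob(|S_t|<2L)\ge\frac58$, so $p_t(0)\ge\frac5{32L}$. Since $|m+S_t|$ is a submartingale,
\begin{align*}
\E|Y_L|-|m|&\le\E|m+S_t|-|m|=2\sum_{k\ge1}k\,p_t(|m|+k)\\
&\le\frac{\E|S_t|}{p_t(0)}\,p_t(m)\le8L^2p_t(m).
\end{align*}
Average over the $L$ values of $t$ and apply \eqref{green} to obtain
\[
\E|Y_L|-|m|\le8L(j+2)\,\Prob(\tau\le2L).
\]
This holds for every $m\ne0$, and the weights have period $L$. The Markov property at time $iL$ therefore gives
\[
\E|Y_{(i+1)L}|-\E|Y_{iL}|\le8L(j+2)\,\Prob\big(iL<\tau\le(i+2)L\big).
\]
The probabilities on the right have sum at most $2$. This proves the first inequality in \eqref{stage-ineq}.

Now let $t=NL$. By symmetry, $\E|S_t|\le\E|m+S_t|$. By Jensen's inequality, $\E|S_t-S_s|\le\E|S_t|$ for $s\le t$. Consequently
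\[
\E|S_t|\le\E|Y_t|+\sum_{s\le t}\Prob(\tau=s)\,\E|S_t-S_s|\le|m|+b_j+\Prob(\tau\le t)\,\E|S_t|,
\]
that is, $\Prob(\tau>t)\le(|m|+b_j)/\E|S_t|$. Finally, $S_t$ is a linear combination of independent uniform signs, so $\E S_t^4\le3(\E S_t^2)^2$. H\"older's inequality and \eqref{sums} give $\E|S_t|\ge(\E S_t^2/3)^{1/2}\ge L\sqrt{N/6}$.
\end{proof}

The second estimate bounds the number of sites visited by a symmetric walk in terms of the total length of its jumps. Its proof starts from the classical last-visit decomposition and the associated energy bound (see \cite{DvoErd51,BenPemPer95}). What has to be added is a lower bound on the energy that holds for every sequence of jumps.

\begin{proposition}\label{range}
Let $a_1,\dots,a_K\in\N$ have sum at most $A$, where $A\ge2$. Let $S_k=\sum_{i=1}^k\epsilon_ia_i$, where the $\epsilon_i$ are independent uniform signs. Then
\[
r:=\E\,\#\{S_0,\dots,S_K\}\le2^{16}\,\frac{A}{(\log A)^2}.
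\]
\end{proposition}
\begin{proof}
Let $f_k=\Prob(S_t\ne S_k\text{ for all }k<t\le K)$. Counting every site at its last visit gives $r=\sum_{k=0}^Kf_k$. Decomposing according to the last visit to $S_k$ gives $\sum_{l\ge k}\Prob(S_l=S_k)f_l=1$. With $V(\theta)=\E\big|\sum_kf_ke^{\mathrm i\theta S_k}\big|^2$, it follows that
\begin{equation}\label{energy}
\frac1\pi\int_0^\pi V(\theta)\,d\theta=\sum_{k,l}f_kf_l\,\Prob(S_k=S_l)\le2r.
\end{equation}

Put $c_k=\cos(a_k\theta)$ and $s_k=\sin(a_k\theta)$ for $1\le k\le K$, and put $s_0=s_{K+1}=1$, $c_{K+1}=0$. Define $h_{K+1}=0$ and $h_k=f_k+c_{k+1}h_{k+1}$ for $0\le k\le K$. The conditional expectation of $\sum_lf_le^{\mathrm i\theta S_l}$ given $\epsilon_1,\dots,\epsilon_k$ is $\sum_{l<k}f_le^{\mathrm i\theta S_l}+h_ke^{\mathrm i\theta S_k}$. This martingale starts at $h_0$ and has the orthogonal increments $\mathrm i\epsilon_ks_kh_ke^{\mathrm i\theta S_{k-1}}$. Hence
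\begin{equation}\label{V}
V(\theta)=\sum_{k=0}^Ks_k^2h_k^2.
\end{equation}

Fix a power of two $L\ge1$, and let $\theta\in I_L=[\frac\pi{2L},\frac\pi L]$. Call $k\in\{1,\dots,K\}$ \emph{short} if $a_k\le L/2$ and \emph{long} otherwise. For short $k$ we have $a_k\theta\le\pi/2$, so
\begin{equation}\label{short}
0\le1-c_k=s_k\tan(a_k\theta/2)\le\frac{2a_k}L\,s_k.
\end{equation}
For long $k$, we claim that $|s_k|\ge1/9$ on at least three quarters of $I_L$. Indeed, $a_k\theta$ ranges over an interval $[y,2y]$ with $y>\pi/4$, and $|\sin t|<1/9$ forces $t$ to be within $1/8$ of $\pi\Z$. If $y\le3/2$, there is no such $t$ in $[y,2y]$. If $y>3/2$, such $t$ form a set of measure at most $\frac14(y/\pi+1)<y/4$.

The long indices cut $\{0,\dots,K\}$ into blocks $\{k,\dots,k'-1\}$, where $k<k'$ are consecutive members of the set formed by $0$, $K+1$ and the long indices. The \emph{mass} of such a block is
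\begin{equation}\label{mass}
\sum_{k\le l<k'}f_l=h_k+\sum_{k<l<k'}(1-c_l)h_l-c_{k'}h_{k'}.
\end{equation}
Call the block \emph{good} at $\theta$ if $|s_k|,|s_{k'}|\ge1/9$, and let $G(\theta)$ be the total mass of the good blocks. The masses are nonnegative and do not depend on $\theta$, and every block is good on at least half of $I_L$. So the mean of $G$ over $I_L$ is at least $r/2$, and the mean of $G^2$ is at least $r^2/4$.

On the other hand, each long index occurs in \eqref{mass} for two blocks. By \eqref{short} and \eqref{mass},
\[
G(\theta)\le18\Big(|h_0|+\sum_{k=1}^K\min\{1,2a_k/L\}\,|s_kh_k|\Big).
\]
The Cauchy--Schwarz inequality and \eqref{V} yield $G^2\le324B_LV$, where
\[
B_L=1+\sum_{k=1}^K\min\{1,4a_k^2/L^2\}.
\]
Therefore
\begin{equation}\label{window}
\frac1\pi\int_{I_L}V(\theta)\,d\theta\ge\frac{r^2}{2592\,LB_L}.
\end{equation}

Let $L$ run over the powers of two in $[1,A]$. There are more than $\log A$ of them, and the intervals $I_L\subseteq[0,\pi]$ have disjoint interiors. Summing geometric series, we get
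\[
\sum_LLB_L=\sum_LL+\sum_k\sum_L\min\{L,4a_k^2/L\}\le2A+8\sum_ka_k\le10A.
\]
By Cauchy--Schwarz again, $\sum_L1/(LB_L)\ge(\log A)^2/(10A)$. Now \eqref{energy} and \eqref{window} give $2r\ge r^2(\log A)^2/(25920A)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{main-upper}}

(i) Regard all the points computed during the cycle as a scheme with initial point $x$. Start two independent trajectories at its last point $M_J(x)$, at times $0$ and $1$. Both visit the results of all the steps \eqref{step}, in reverse order, and end at $x$. Undoing a step with exponent $\ell$ takes time $0$ or $\ell$, each with probability $1/2$.

The difference between the times of the two trajectories is thus a random walk that starts at $1$ and runs through the stages $j=0,1,\dots,J$. Read backwards, the exponents of stage $j$ are $\gcd(s,2^j)$ for $s=1,\dots,2^jN_{J,j}$. So in stage $j$ this is the walk of Proposition~\ref{stage}. If it reaches $0$, the trajectories share a state.

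Stop the walk at $0$, and let $Z_j$ be its position after the first $j$ stages. Then $Z_0=1$ and, by Proposition~\ref{meeting},
\[
d\big(M_J(x),TM_J(x)\big)\le D\,\Prob(Z_{J+1}\ne0).
\]
Put $F_j=\E|Z_j|+b_j\Prob(Z_j\ne0)$, so that $F_0=33$. The numbers $N_{J,j}$ satisfy $2^j\sqrt{N_{J,j}/6}=b_{j+1}(J-j+1)^2$. Applying \eqref{stage-ineq} conditionally on $Z_j$, we obtain for $0\le j\le J$
\[
\E|Z_{j+1}|\le F_j,\qquad b_{j+1}\Prob(Z_{j+1}\ne0)\le\frac{F_j}{(J-j+1)^2}.
\]
Hence $F_J\le33\prod_{k\ge2}(1+k^{-2})\le33e^{\pi^2/6-1}<64$, and
\[
\Prob(Z_{J+1}\ne0)\le\frac{64}{b_{J+1}}=\frac2{2^J(J+3)}.
\]

(ii) Let $Q=D(k+1)$, and let $J$ be least such that $2^J(J+3)\ge2Q$. By minimality, $2^J(J+3)\le16Q/3$. In particular $2^J\le2Q$, so $J+3\le\log16Q$. By Lemma~\ref{cost}, $w_{J+1}$ is completed within $2^{21}\cdot\frac{16}3Q(\log16Q)^2\le\Phi(k)$ evaluations. For $n\ge\Phi(k)$ we thus have $y_n=M_{J'}(w_{J'})$ with $J'\ge J$. By (i), $d(y_n,Ty_n)\le D/Q=1/(k+1)$. \qed

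\subsection{Proof of Theorem~\ref{main-lower}}

We generate the space freely, in the manner of Hall's free projective planes \cite{Hal43}. A \emph{line} will be the image of an injective map $\sigma$ defined on $[0,1]$. Its \emph{endpoints} are $\sigma(0)$ and $\sigma(1)$, and its other points are \emph{interior}.

Start with $X_0=\{u,p\}$, with $Tp=p$, and with no lines. Obtain $X_{h+1}$ from $X_h$ by adding
\begin{itemize}
\item a new point $Tx$ for every $x\in X_h$ at which $T$ is not yet defined;
\item for every unordered pair of distinct points of $X_h$ not yet on a common line, a line with these endpoints, whose interior consists of new points.
\end{itemize}
All new points are distinct. Let $X_*=\bigcup_hX_h$. The \emph{height} of $x$ is the least $h$ with $x\in X_h$. The point $u$ and the points $Tx$, including $p$, are called \emph{atoms}.

By construction, $T$ is injective, and two distinct points lie on exactly one line. An atom is interior to no line, and every other point is interior to exactly one line. The interior points of a line have a common height, which is greater than the heights of the endpoints. Define $W(x,x,\lambda)=x$ and
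\[
W(\sigma(s),\sigma(t),\lambda)=\sigma((1-\lambda)s+\lambda t).
\]

Attach to the lines independent random variables $U_\sigma$, uniform on $(0,1)$. The \emph{descent} from an interior point $\sigma(s)$ moves to $\sigma(1)$ if $U_\sigma<s$ and to $\sigma(0)$ otherwise. It continues in the same way until it reaches an atom. Let $\alpha(x)$ be the atom reached from $x$, with $\alpha(x)=x$ if $x$ is an atom. It depends on finitely many of the $U_\sigma$ and takes finitely many values. For all $s\in[0,1]$,
\begin{equation}\label{descent}
\alpha(\sigma(s))=\begin{cases}\alpha(\sigma(1))&\text{if }U_\sigma<s,\\ \alpha(\sigma(0))&\text{otherwise,}\end{cases}
\end{equation}
and $\alpha(\sigma(0))$, $\alpha(\sigma(1))$ do not depend on $U_\sigma$.

\begin{lemma}\label{between}
If $\alpha(z)\in\{\alpha(x),\alpha(y)\}$ almost surely, then $z\in[x,y]$.
\end{lemma}
\begin{proof}
We use induction on the sum of the three heights. The claim is clear for three atoms. Otherwise, choose a non-atom of greatest height among $x,y,z$. Let $\sigma$ be the line to which it is interior, and let $a,b$ be the endpoints of $\sigma$.

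The descents from $a$, from $b$, and from those of $x,y,z$ that are not interior to $\sigma$ do not use $U_\sigma$. Condition on any outcome, of positive probability, of the first moves of those points that are interior to $\sigma$. This gives a triple with smaller sum of heights that satisfies the hypothesis, and hence the conclusion. Up to exchanging $x$ and $y$, there are five cases, according to which points are interior to $\sigma$.

\emph{Only $z$.} Then $a,b\in[x,y]$, so $z\in[a,b]\subseteq[x,y]$.

\emph{Only $x$.} Then $z\in[a,y]\cap[b,y]$. If $z\ne y$, then $y\notin\{a,b\}$, and the line through $y$ and $z$ contains $a$ and $b$. This makes $y$ interior to $\sigma$, a contradiction. So $z=y$.

\emph{Only $x$ and $y$.} Both may move to $a$, and both may move to $b$. Then $z=a$ and $z=b$, which is impossible.

\emph{Only $x$ and $z$.} We may assume $z\ne x$ and name the endpoints so that $z\in[x,b]$. With positive probability, $x$ moves to $a$ and $z$ to $b$. Hence $b\in[a,y]$. So $y\ne a$ and $y$ lies on $\sigma$, which forces $y=b$. Thus $z\in[x,y]$.

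\emph{All three.} If $z\notin[x,y]$, then with positive probability $x$ and $y$ move to one endpoint and $z$ to the other. This would give $a=b$.
\end{proof}

Let $g_0(t)=t$ and $g_1(t)=t/(1+t)$. For $i=0,1$, define a symmetric function $d_i$ by recursion on $h$. On $X_0$ it is the metric with $d_i(u,p)=1$. Given $d_i$ on $X_h$, define it on the atoms of $X_{h+1}$ by
\begin{equation}\label{atoms}
d_i(u,u)=0,\quad d_i(u,Tx)=1,\quad d_i(Tx,Ty)=g_i(d_i(x,y))\qquad(x,y\in X_h),
\end{equation}
and then on all of $X_{h+1}$ by
\begin{equation}\label{metric}
d_i(x,y)=\E\,d_i(\alpha(x),\alpha(y)).
\end{equation}
By induction, each definition extends the previous one. Put $d=\frac12(d_0+d_1)$.

\begin{lemma}\label{space}
$(X_*,d,W)$ is a uniquely geodesic space of hyperbolic type of diameter $1$, and $T$ is nonexpansive.
\end{lemma}
\begin{proof}
Suppose that $d_i$ is a metric bounded by $1$ on $X_h$. Since $g_i$ is strictly increasing and subadditive, with $0\le g_i(t)\le t$, \eqref{atoms} defines a metric bounded by $1$ on the atoms of $X_{h+1}$. Then \eqref{metric} defines a pseudometric on $X_{h+1}$, which is a metric by Lemma~\ref{between} with $x=y$. So $d_i$ is a metric of diameter $1$ on $X_*$. By \eqref{atoms}, $T$ is nonexpansive for $d_i$.

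Let $\sigma$ be a line with endpoints $a,b$. By \eqref{descent}, $d_i(\sigma(s),\sigma(t))=|s-t|\,d_i(a,b)$. This gives (W2), and (W3) is obvious.

For (W1), we show that $s\mapsto d_i(z,\sigma(s))$ is convex. Condition on all the variables other than $U_\sigma$. This determines $\alpha(a)$, $\alpha(b)$, and the descent from $z$ up to its possible arrival in the interior of $\sigma$. If it never arrives there, the conditional expectation of $d_i(\alpha(z),\alpha(\sigma(s)))$ is affine in $s$. If it arrives at $\sigma(t)$, the conditional expectation is $|s-t|\,d_i(\alpha(a),\alpha(b))$. Both functions are convex, and taking expectations proves (W1).

All these properties pass from $d_0$ and $d_1$ to $d$. It remains to prove that geodesics are unique. Suppose that $d(x,z)+d(z,y)=d(x,y)$. The same equality then holds for $d_1$, and hence, almost surely, for the $d_1$-distances between $\alpha(x),\alpha(z),\alpha(y)$. Since $g_1(s+t)<g_1(s)+g_1(t)$ for $s,t>0$, \eqref{atoms} shows that the triangle inequality for $d_1$ is strict on any three distinct atoms. So $\alpha(z)\in\{\alpha(x),\alpha(y)\}$ almost surely, and $z\in[x,y]$ by Lemma~\ref{between}.
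\end{proof}

Next we express the $d_0$-residuals through random walks.

\begin{lemma}\label{representation}
Let $x\in R_n(u)$. There is a random finite sequence $(a_1,\dots,a_K)$ in $\N$, with sum at most $2n$, such that
\[
1-d_0(x,T^{|m|}x)=\Prob\big(m\in\{S_0,\dots,S_K\}\big)\qquad\text{for all }m\in\Z.
\]
Here $S_k=\sum_{i\le k}\epsilon_ia_i$, and the $\epsilon_i$ are uniform signs, independent of each other and of the sequence.
\end{lemma}
\begin{proof}
\emph{Step 1: particles.} Draw an arrow from every interior point to both endpoints of its line, and a \emph{$T$-arrow} from every $Ty$ to $y$. Let $H_n$ be the set of points from which every directed walk uses at most $n$ $T$-arrows. If two distinct points of a line belong to $H_n$, then so do both endpoints, and hence so does the whole line. Thus $H_n$ is convex. Also $H_0=\{u\}$ and $H_n\cup T(H_n)\subseteq H_{n+1}$. Hence $R_n(u)\subseteq H_n$. Since $p$ carries a loop, it cannot be reached from $H_n$, so every maximal walk from $H_n$ ends at $u$.

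For every time $t\in\N$, take an independent copy of the family $(U_\sigma)$. A particle located at $y$ at time $t$ descends instantly to an atom, using the copy for time $t$. If this atom is $u$, the particle dies. If it is $Ty'$, the particle is located at $y'$ at time $t+1$. Let $\zeta(y,t)$ be the time of death. By \eqref{atoms}, \eqref{metric} and induction on $l$,
\[
d_0(y,z)=\Prob\big(\zeta(y,0)\ne\zeta(z,0)\big)\qquad(y,z\in H_l).
\]
As $\zeta(T^mx,0)=\zeta(x,m)$, we get
\begin{equation}\label{death}
1-d_0(x,T^mx)=\Prob\big(\zeta(x,0)=\zeta(x,m)\big)\qquad(m\in\N).
\end{equation}

\emph{Step 2: independent choices.} Only finitely many points can be reached from $x$ along arrows. We make them into a Markov chain as follows. From $Ty$ the chain moves to $y$, in one unit of time. Suppose that the reachable interior points of a line $\sigma$ are $\sigma(s_1),\dots,\sigma(s_r)$, where $0=s_0<s_1<\dots<s_r<1$. From $\sigma(s_i)$, $i\ge1$, the chain moves instantly to $\sigma(s_{i-1})$ with probability $(1-s_i)/(1-s_{i-1})$, and to $\sigma(1)$ otherwise. The graph of this chain is acyclic. Each of its paths from $x$ to $u$ has duration at most $n$.

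Make these choices independently for all pairs (point, time). At any given time, the indices $i$ for which $\sigma(s_i)$ leaves the interior of $\sigma$ through $\sigma(0)$ form an initial segment of $\{1,\dots,r\}$, and this segment contains $i$ with probability $1-s_i$. This is also the law obtained from $U_\sigma$. The new rule therefore leaves the joint law of the times of death unchanged.

Under the new rule, reveal the whole route of the particle started at $(x,0)$. The particle started at $(x,m)$ uses fresh choices until it reaches a pair (point, time) on this route, and it follows the route from then on. The two particles die together exactly when this happens. So \eqref{death} is the probability that two \emph{independent} copies of the chain, started at $x$ at times $0$ and $m$, visit some point at the same time.

\emph{Step 3: symmetry.} Take two independent paths of the chain from $x$ to $u$. As the graph is acyclic, they visit their common points $x=v_0,v_1,\dots,v_K=u$ in the same order. Let $t_i$ and $t_i'$ be the durations of the two paths between $v_{i-1}$ and $v_i$. The event in Step~2 is that $\sum_{i\le k}(t_i-t'_i)=m$ for some $0\le k\le K$.

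Put $a_i=|t_i-t_i'|$, so that $\sum_ia_i\le2n$. Exchange the parts of the two paths between $v_{i-1}$ and $v_i$. This preserves the probability of the pair of paths and its sequence of common points. It changes the sign of $t_i-t_i'$ and leaves the other differences unchanged. Hence $(t_i-t_i')_{i\le K}$ has the same law as $(\epsilon_ia_i)_{i\le K}$. This proves the formula for $m\ge0$, and the case $m<0$ follows by symmetry.
\end{proof}

We can now finish the proof of the theorem. Let $n\ge1$, $x\in R_n(u)$ and $\delta=d_0(x,Tx)$. Since $x\ne p$, we have $Tx\ne x$ and $\delta>0$. By nonexpansiveness, $d_0(x,T^{|m|}x)\le|m|\delta$. Sum the identity of Lemma~\ref{representation} over $m$, and apply Proposition~\ref{range} conditionally on $(a_1,\dots,a_K)$, with $A=2n$. We obtain
\[
\frac1\delta\le\sum_{m\in\Z}\max\{0,1-|m|\delta\}\le\E\,\#\{S_0,\dots,S_K\}\le\frac{2^{17}n}{(\log2n)^2}.
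\]
The first inequality holds because the trapezoidal rule overestimates the integral of the convex function $\max\{0,1-t\delta\}$ over $[0,\infty)$. Since $d\ge d_0/2$ and $Tp=p$, the theorem follows from Lemma~\ref{space}. \qed

\section{The Tikhonov-Mann and Halpern iterations without (W4)}

We return to the iteration \eqref{TM} and determine its best possible order in convex metric spaces.

\begin{theorem}\label{thm-TM}
Let $(x_n)$ and $(u_n)$ be defined by \eqref{TM}.
\begin{enumerate}
\item Let $C$, $D$, $T$ be as in Theorem~\ref{main-upper}, and let $x_0,u\in C$. Suppose that $\lambda_n(1-\lambda_n)\ge a>0$ and $1-\beta_n\le c/(n+1)$ for all $n$. Then
\[
d(x_n,Tx_n)\le\frac{(8c+2)D}{\sqrt{\pi an}}\qquad(n\ge1).
\]
\item Let $X_*$, $T$, $u$ be as constructed for Theorem~\ref{main-lower}, and let $x_0=u$. For all sequences $(\lambda_n)$, $(\beta_n)$ in $[0,1]$,
\[
d(x_n,Tx_n)\ge\frac1{8\sqrt n}\qquad(n\ge1).
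\]
\item If, in (ii), all $\lambda_n$ equal $1$, then the Halpern iteration $(u_n)$ satisfies $d(u_n,Tu_n)\ge1/4$ for all $n$. The same holds for $(x_n)$.
\end{enumerate}
\end{theorem}

Thus the quadratic rate of $T$-asymptotic regularity in \cite[Corollary~4.3]{CheLeu22}, for $\lambda_n=\lambda\in(0,1]$ and $\beta_n=1-\frac1{n+1}$, extends to convex metric spaces, up to the constant, precisely when $\lambda<1$. Its order is then optimal. For $\lambda<1$, the parameters that give linear rates in \cite{CheKohLeu23} also satisfy the hypotheses of (i), so without (W4) their rate is exactly quadratic.

\subsection{The upper bound}

We use the following estimate of Cominetti, Soto and Vaisman \cite{ComSotVai14}. If $\xi_i,\xi_i'$, $1\le i\le s$, are independent Bernoulli variables with $\E\xi_i=\E\xi_i'=\mu_i$, then
\begin{equation}\label{CSV}
\Prob\Big(\sum_{i=1}^t(\xi_i'-\xi_i)\ge0\text{ for }t=1,\dots,s\Big)\le\Big(\pi\sum_{i=1}^s\mu_i(1-\mu_i)\Big)^{-1/2}.
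\end{equation}
The anchor is treated much as the errors are in the analysis of inexact Mann iterations in \cite{BraComPav19}.

Regard \eqref{TM} as a scheme with initial points $u$ and $x_0$. A trajectory goes from $x_{k+1}$ to $u_k$ in a time that is Bernoulli with mean $\lambda_k$. It then jumps to $u$ with probability $1-\beta_k$, and otherwise goes on to $x_k$. Start two independent trajectories at $x_n$, at times $0$ and $1$, and sample all their choices in advance.

Let $A_s$ be the event that, if jumps to $u$ are ignored, the two trajectories have different times at each of $u_{n-1},\dots,u_{n-s}$. Their time difference starts at $1$ and has increments in $\{-1,0,1\}$. So \eqref{CSV} gives $\Prob(A_s)\le(\pi as)^{-1/2}$.

Let $m=\lceil n/2\rceil$. If the trajectories share no state, then either $A_m$ occurs, or for some $s\le m$ the event $A_s$ occurs and one of the two choices at $u_{n-s}$ is a jump to $u$. These choices are independent of $A_s$, and $1-\beta_{n-s}\le2c/n$ for $s\le m$. By Proposition~\ref{meeting},
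\[
\frac{d(x_n,Tx_n)}D\le\frac1{\sqrt{\pi am}}+\frac{4c}n\sum_{s=1}^m\frac1{\sqrt{\pi as}}\le\frac{\sqrt2+8c}{\sqrt{\pi an}}.
\]
This proves Theorem~\ref{thm-TM}.(i). \qed

\subsection{The lower bounds}

Call a sequence $u=z_0,z_1,\dots,z_r$ in $X_*$ a \emph{ladder}, with \emph{top} $z_r$, if each $z_{i+1}$ is of one of the following types:
\begin{itemize}
\item[(a)] the point $Tz_i$;
\item[(b)] an interior point of a line with endpoints $z_i$ and $Tz_i$;
\item[(c)] an interior point of a line with endpoints $u$ and $z_i$.
\end{itemize}
Heights increase strictly along a ladder.

Let $z$ be the top of a ladder. The atom $Tz$ is an endpoint of the line through $z$ and $Tz$. The point $z$ has smaller height, so it is the other endpoint. Hence $W(z,Tz,\lambda)$ is the top of a ladder for every $\lambda$.

The same is true of $W(u,z,\beta)$. This is trivial if $z=u$ or $\beta\in\{0,1\}$. Otherwise, consider the line through $u$ and $z$, of which $u$ is an endpoint. If $z$ is the other endpoint, append $W(u,z,\beta)$ to the ladder as a point of type (c). If $z$ is interior, replace it by $W(u,z,\beta)$, which is interior to the same line.

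Thus $x_n$ and $u_n$ are tops of ladders, and they belong to $R_n(u)$. If all $\lambda_n$ equal $1$, these ladders contain no point of type (b).

Consider the Markov chain from the proof of Lemma~\ref{representation} for such a top $x=z_r$. Its points are the $z_i$ and some of the atoms $Tz_i$, so no two of them are interior to the same line. A path visits $z_r,z_{r-1},\dots$ in turn, until it reaches $z_0$ or jumps to $u$ from a point of type (c). The passage from $z_{i+1}$ to $z_i$ has a fixed duration for types (a) and (c), and duration $0$ or $1$ for type (b). Once one of two paths jumps to $u$, their next common point is the last one. Therefore $a_i\le1$ for all $i<K$. If type (b) does not occur, then $a_i=0$ for all $i<K$.

If $x=u$, then $d(x,Tx)=1$. Otherwise $K\ge1$, and Lemma~\ref{representation} gives
\[
d_0(x,Tx)=\Prob\big(1\notin\{S_0,\dots,S_K\}\big)\ge\Prob\big(S_k\le0\text{ for all }k<K,\ \epsilon_K=-1\big).
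\]
If type (b) does not occur, the right-hand side equals $1/2$. In general, at most $2n$ of the $a_i$ are nonzero. A simple random walk stays nonpositive for $2n$ steps with probability $\binom{2n}n4^{-n}\ge1/(2\sqrt n)$, so the right-hand side is at least $1/(4\sqrt n)$. Since $d\ge d_0/2$, parts (ii) and (iii) of Theorem~\ref{thm-TM} follow. \qed

\end{document}
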